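# The Round Complexity of Submodular Hypergraph PageRank: Optimal Acceleration and a Barrier to Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

On undirected graphs, preconditioning solves Laplacian systems in polylogarithmically many parallel steps, whatever the spectral gap. We show that no such theory exists for undirected submodular hypergraphs whose cut functions are given by oracles. With polynomially many queries, $T$ rounds cannot approximate an effective resistance within a factor $cn/(T^3\log n)$, or a minimum $s$–$t$ cut within the square root of this factor. This holds for two hyperedges with mutual-information cut functions, even with unlimited computation and communication between rounds. We then determine how the complexity depends on the condition number. For teleportation parameter $\lambda$, Poincaré constant $\lambda_G$ and relative error $\epsilon$, let $\kappa=1/(\epsilon\lambda+\epsilon^2\lambda_G)$. We compute the PageRank vector of any submodular hypergraph in $\tilde O(\sqrt\kappa)$ non-adaptive rounds, with $\tilde O(\kappa)$ subgradient calls per hyperedge. Both bounds are optimal up to logarithmic factors, already for undirected hypergraphs.

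## 1. Introduction

Graph-based semi-supervised learning propagates labels by solving a Laplacian system, and there are two ways to solve one. Diffusion methods repeatedly apply the Laplacian, and they slow down as the spectral gap closes. Preconditioned methods first build a global summary of the graph, and then run in nearly-linear time (Spielman and Teng, 2004) and polylogarithmic depth (Peng and Spielman, 2014) on every instance. The second approach does not need linearity: it also approximates minimum cuts in undirected graphs (Sherman, 2013; Agarwal et al., 2024). This suggests that undirectedness might be all it needs. We show that this is false for hypergraphs, where an accelerated diffusion is optimal in the worst case.

**From Graphs to Submodular Hypergraphs** A submodular hypergraph $G=(V,H,\mathbf w)$ equips each hyperedge $h$ with a submodular cut function $\delta_h$ (Li and Milenkovic, 2018; Yoshida, 2019). It is *undirected* if $\delta_h(S)=\delta_h(h\setminus S)$ for all $h$ and $S$. With $\bar\delta_h$ denoting the Lovász extension and $\mathbf D$ the degree matrix, its potential and Poincaré constant are

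$$\mathcal U(\mathbf x)=\frac12\sum_{h\in H}w_h\,\bar\delta_h(\mathbf x)^2,\qquad \lambda_G=\min_{\mathbf x\perp\mathbf D\mathbf 1}\frac{\mathcal U(\mathbf x)}{\frac12\|\mathbf x\|_{\mathbf D}^2}.$$

**The Problem: Rounds for Hypergraph Laplacian Systems** Given $\lambda\ge0$ and $\mathbf s\in\mathbb R^V$, we want to minimize

$$\mathcal F(\mathbf x)=\mathcal U(\mathbf x)+\frac\lambda2\|\mathbf x\|_{\mathbf D}^2-\langle\mathbf s,\mathbf x\rangle,\qquad \mathrm{OPT}=\min_{\mathbf x}\mathcal F(\mathbf x).\tag{1}$$

A vector $\mathbf x$ is *$\epsilon$-approximate* if $\mathcal F(\mathbf x)-\mathrm{OPT}\le\epsilon|\mathrm{OPT}|$. For $\lambda>0$, the minimizer is a rescaled personalized PageRank vector. For $\lambda=0$, we assume $\langle\mathbf s,\mathbf 1\rangle=0$. We ask how many times an algorithm must alternate between examining the hyperedges and combining what it has learned. This number is a lower bound on iteration count, on parallel depth and on communication rounds.

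**Previous Work** Ameranis, DePavia, Orecchia and Tani (2024) solve Problem 1 with $O((1+\lambda)/((\lambda+\lambda_G)\epsilon^2))$ sequential subgradient steps, for a class of potentials containing all of ours. For the all-or-nothing cut function and rank $r$, a graph preconditioner gives them $O(r/\epsilon^2)$ steps. They ask for analogues of the Spielman–Teng solver, for an $O(1/\epsilon)$ rate that does not worsen the dependence on the size of the hypergraph, and for distributed algorithms. Yoshida (2026) has since given an almost-linear-time solver for the all-or-nothing cut function. The methods of Hein et al. (2013) and Li et al. (2020) use proximal steps on hyperedges. Such steps permit acceleration (Nesterov, 2005), but for a general cut function each one is itself a submodular minimization. Randomized smoothing avoids them, at a cost polynomial in the dimension (Duchi et al., 2012; Chakrabarty et al., 2023).

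Lower bounds on rounds go back to Nemirovski (1994) for convex functions and to Balkanski and Singer (2020) for submodular functions. Chakrabarty, Chen and Khanna (2021) proved that exact submodular minimization needs $\tilde\Omega(n^{1/3})$ rounds, and that additive error $\epsilon$ needs $\tilde\Omega(1/\epsilon)$. Their functions are not symmetric. To the best of our knowledge, no polynomial lower bound was known for constant-factor approximation in the undirected setting, which is where preconditioning succeeds on graphs.

**Our contributions** We prove three things.

1. *The condition number cannot be removed.* Any constant-factor approximation on undirected hypergraphs needs $\tilde\Omega(n^{1/3})$ rounds. Polylogarithmically many rounds do not even give a factor $n^{0.99}$ (Theorem 3.1).
2. *The round complexity is $\tilde\Theta(\sqrt\kappa)$.* This is $\tilde\Theta(1/(\epsilon\sqrt{\lambda_G}))$ when $\lambda=0$, and $\tilde\Theta(1/\sqrt{\epsilon\lambda})$ for PageRank with no assumption on $\lambda_G$ (Theorems 3.2 and 3.3). The algorithm uses only subgradients and also handles directed cut functions.
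3. *Acceleration saves rounds but not subgradients.* The number of subgradient calls per hyperedge is $\tilde\Theta(\kappa)$ (Theorems 3.3 and 3.4). For $\lambda=0$, the method of Ameranis et al. is therefore optimal in this measure up to a logarithm.

The lower bounds concern cut functions given by oracles. They do not apply to explicitly listed all-or-nothing hyperedges.

**Paper organization** Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 describe the hard instances and the algorithm. Sections with alphabetic indexes belong to the Supplementary Material, which contains complete proofs.

## 2. Submodular Hypergraph Potentials

A *cut function* is a submodular function $\delta_h:2^h\to\mathbb R_{\ge0}$, not identically zero, with $\delta_h(\emptyset)=\delta_h(h)=0$. The all-or-nothing function $\mathrm{cut}_h$ equals 1 on every other subset. Random variables $(X_i)_{i\in h}$ define the mutual-information cut function $S\mapsto I(X_S;X_{h\setminus S})$. Both examples are symmetric. Degrees are $\mathbf D_{ii}=\sum_{h\ni i}w_h>0$, and $r=\max_h|h|$ is the rank.

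**Oracles and rounds** An algorithm knows $V,H,\mathbf w,\lambda$ and $\mathbf s$. A *value query* returns $\delta_h(S)$. A *subgradient call* returns the greedy vector $\mathbf g_h(\mathbf x)\in\partial\bar\delta_h(\mathbf x)$, and can be implemented by $|h|$ simultaneous value queries (Section A).

Each hyperedge has a processor. During a *round*, each processor queries its own cut function, possibly many times and adaptively. Between rounds, the processors communicate and compute without restriction. In particular, a proximal step on every hyperedge, to polynomially many bits, takes one round and polynomially many queries. A round is *non-adaptive* if all its queries are fixed at its start. Our lower bounds allow general rounds, while our algorithm uses non-adaptive ones. Algorithms may be randomized and must succeed with probability at least $2/3$.

**Norm bounds** Let $M_h=\max_S\delta_h(S)$ and $m_h=\max_{i\in h}\max\{\delta_h(\{i\}),\delta_h(h\setminus\{i\})\}$.

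**Assumption 2.1.** $m_hM_h\le1$ for every $h\in H$.

Every $[0,1]$-valued cut function satisfies this, and any other does once a scalar is moved into $w_h$. Let $\mathbf C$ be the Laplacian of the clique expansion, defined by $\|\mathbf x\|_{\mathbf C}^2=\sum_hw_h\min_c\|\mathbf x_h-c\mathbf 1_h\|_2^2$. Note that $\mathbf C\preceq\mathbf D$.

**Lemma 2.2.** *Every $\mathbf y$ in the base polytope $B(\delta_h)$ satisfies $\|\mathbf y\|_\infty\le m_h$ and $\|\mathbf y\|_2^2\le2$. Consequently, $\mathcal U(\mathbf x)\le\|\mathbf x\|_{\mathbf C}^2$.*

**Random perturbations** Throughout, $\boldsymbol\xi$ has independent standard logistic coordinates. The next lemma says that a perturbed hyperedge behaves locally like a graph. For the maximum function, this sign pattern of the Hessian is familiar from online learning (Abernethy et al., 2014).

**Lemma 2.3.** *For $\sigma>0$, the Hessian of $\mathbf x\mapsto\mathbb E\,\bar\delta_h(\mathbf x+\sigma\boldsymbol\xi)$ is everywhere the Laplacian of a weighted graph on $h$ with degrees at most $m_h/\sigma$. In particular, it is at most $(2m_h/\sigma)\mathbf I$.*

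## 3. Hypergraph Laplacian Systems

The *effective resistance* between $u$ and $v$ is

$$\mathcal R(u,v)=\sup_{\mathbf x}\frac{(\mathbf x(u)-\mathbf x(v))^2}{2\,\mathcal U(\mathbf x)}.$$

In an undirected hypergraph it equals $2|\mathrm{OPT}|$ for $\lambda=0$ and $\mathbf s=\mathbf e_u-\mathbf e_v$. The *minimum $u$–$v$ cut* is the least value of $\sum_hw_h\delta_h(S\cap h)$ over sets with $u\in S$ and $v\notin S$. To approximate a number $z$ within a factor $\rho$ is to output a number in $[z/\rho,z]$.

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Let $T\ge1$ and $Q\ge n\ge2$, and suppose that*

$$\rho=\frac{c\,n}{T^3\ln Q}\ge1.$$

*On undirected hypergraphs with at most $n$ vertices, no algorithm with $T$ rounds and $Q$ value queries approximates $\mathcal R(u,v)$ within a factor $\rho$, or the minimum $u$–$v$ cut within a factor $\sqrt\rho$. This holds even for two hyperedges with mutual-information cut functions.*

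*Moreover, for $Q\ge r$, approximating $\mathcal R(u,v)$ within a factor 2 on undirected hypergraphs of rank at most $r$ takes $\Omega(\sqrt{r/\log Q})$ rounds.*

Finding a good vector or cut is no easier, since one more round evaluates it. The two-hyperedge instance has $O(n)$ incidences. A constant-factor method that accesses it only through subgradient or proximal computations on dense vectors therefore takes $\tilde\Omega(n^{4/3})$ time.

We now turn to the dependence on the condition number. From here on, $\epsilon\in(0,1/2]$ and $\lambda\in[0,1]$. The algorithm is given a lower bound $\gamma\in[0,1]$ on $\lambda_G$, with $\lambda+\gamma>0$, and we set

$$\kappa=\frac1{\epsilon(\lambda+\epsilon\gamma)}.$$

**Theorem 3.2.** *Let $\gamma\in(0,1/4]$ and $Q\ge2$. Any algorithm that computes $\epsilon$-approximate solutions with $Q$ value queries, on all undirected hypergraphs with $\lambda_G\ge\gamma$, needs at least $\sqrt\kappa/320-2$ rounds. The hard instances have $O(\kappa^{3/2}\log(\kappa Q))$ vertices.*

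**Theorem 3.3.** *Let $\Lambda=\log(4r|H|\kappa)$. On every submodular hypergraph with $\lambda_G\ge\gamma$, directed or not, Algorithm 1 computes an $\epsilon$-approximate solution with probability at least $9/10$. It uses $O(\sqrt\kappa\,\Lambda^2)$ non-adaptive rounds and $O(\kappa\Lambda^4)$ subgradient calls per hyperedge.*

**Theorem 3.4.** *Let $\gamma\in(0,1/4]$ and let $\kappa$ be sufficiently large. Any algorithm that computes $\epsilon$-approximate solutions from subgradient calls alone, on all undirected hypergraphs with $\lambda_G\ge\gamma$, must in the worst case make $\Omega(\kappa/\log\kappa)$ calls to a single hyperedge.*

## 4. Hiding a cut along a chain

Let $b\le N$ be positive even integers. Let $|h|=2N$, and let $\boldsymbol\chi\in\{\pm1\}^h$ have sum zero. Define

$$f^0(S)=\min\{|S|,\,2N-|S|\},\qquad f^{\boldsymbol\chi}(S)=\min\{f^0(S),\;N+b-|\boldsymbol\chi(S)|\}.$$

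This is essentially the pair that Svitkina and Fleischer (2011) use to show that submodular sparsest cut is hard. The function $f^{\boldsymbol\chi}$ has a bisection of cost $b$, yet it agrees with $f^0$ whenever $|\boldsymbol\chi(S)|\le b$.

**Lemma 4.1.** *Up to scaling, $f^0$ and $f^{\boldsymbol\chi}$ are mutual-information cut functions. In particular, they are symmetric and submodular.*

We use these functions to transmit a cut. Take disjoint layers $V_0,\dots,V_L$ of size $N$. Let $\boldsymbol\chi_i$ be a $\pm1$ vector on $V_i$ with sum zero, extended by zero elsewhere. The vector $\boldsymbol\chi_0$ is fixed and public, while $\boldsymbol\chi_1,\dots,\boldsymbol\chi_L$ are independent and uniformly random. Put $\boldsymbol\chi=\sum_i\boldsymbol\chi_i$ and $A=\{\boldsymbol\chi=1\}$.

For $1\le i\le L$, *link $i$* is a cut function $f_i$ on $V_{i-1}\cup V_i$.

- In the *open chain*, $f_i=f^{\boldsymbol\chi_{i-1}+\boldsymbol\chi_i}$ for all $i$.
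- The *closed chain* is the same, except that $f_L=f^0$.

**Lemma 4.2.** *In the open chain, every link has value $b$ on $A$. In the closed chain, there are vectors $\mathbf y_i\in B(f_i)$ with $\sum_i\mathbf y_i=\boldsymbol\chi_0$.*

So the open chain has a cheap cut extending the labels on $V_0$, while the closed chain can route a large flow between the two label classes. However, a link reveals its signs only to a processor that already knows something about them. As in earlier lower bounds on rounds, knowledge then advances by one layer per round.

**Lemma 4.3.** *Suppose that no processor holds two consecutive links. Suppose also that the rest of the input is the same for both chains and independent of $\boldsymbol\chi_1,\dots,\boldsymbol\chi_L$. Consider an algorithm with at most $L-1$ rounds and at most $Q$ queries to links. If $b\ge\sqrt{2N\ln(20QL^2)}$, then with probability at least $9/10$ over the signs and its coins, it gives the same output on both chains.*

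### 4.1. Sketch of Proof of Theorems 3.1 and 3.2

Contract the two label classes of $V_0$ to vertices $u$ and $v$. The minimum cut is at most $Lb\approx L\sqrt{N\log Q}$ in the open chain and at least $N/2$ in the closed chain. Since $n\approx LN$, this gives Theorem 3.1.

Theorem 3.2 needs two additions. We enlarge each link by a matching that the demand $\mathbf s$ keeps stretched. The squared cut function is then linear to first order, so a label cannot fade cheaply along the chain. We also join every vertex to two poles by a light hyperedge of size three. These hyperedges guarantee $\lambda_G\ge\gamma$, but exert no force on a vertex whose value lies between those of the poles. A known vector is optimal for the closed chain, and in the open chain it can be improved by a factor $1+3\epsilon$.

## 5. An accelerated method for submodular potentials

The algorithm allows a preconditioner. Let $\mathbf R\succeq\mathbf C$ be positive definite, and replace $\mathbf D$ by $\mathbf R$ in Problem 1 and in the definition of $\lambda_G$. We may assume that $\langle\mathbf s,\mathbf 1\rangle=0$ and $\|\mathbf s\|_{\mathbf R^{-1}}=1$ (Section B.4). Set

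$$\mu=\lambda+\frac{\epsilon\gamma}4,\quad\theta=\frac\epsilon{100},\quad J=1+\Big\lceil\log_2\frac{6\sqrt{|H|}}\mu\Big\rceil,\quad\eta=\frac\theta{2\ln(4^{J+1}r)},\quad K=\frac{5J}\eta,\quad q=\sqrt{\frac\mu K}.$$

A relative error guarantee requires the noise on $h$ to be proportional to $\bar\delta_h(\mathbf x)$, which changes with $\mathbf x$. We therefore cut the square function into dyadic bands and give each band its own noise level. Let $\tau_{h,0}=0$, and for $1\le j\le J$ let

$$\tau_{h,j}=\frac{2^{j-1}}{\sqrt{w_h|H|}},\qquad\psi_{h,j}(t)=\int_{\tau_{h,j-1}}^{\tau_{h,j}}(t-\tau)_+\,d\tau,\qquad\sigma_{h,j}=\frac{\eta\,\tau_{h,j}}{M_h}.$$

The smoothed potential, and an unbiased estimate of its gradient, are

$$\tilde{\mathcal U}(\mathbf x)=\sum_{h,j}w_h\,\mathbb E\,\psi_{h,j}\big(\bar\delta_h(\mathbf x+\sigma_{h,j}\boldsymbol\xi)\big),$$

$$\mathbf z(\mathbf x,\boldsymbol\xi)=\sum_{h,j}w_h\,\psi_{h,j}'\big(\bar\delta_h(\mathbf x+\sigma_{h,j}\boldsymbol\xi)\big)\,\mathbf g_h(\mathbf x+\sigma_{h,j}\boldsymbol\xi).$$

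Algorithm 1 applies Nesterov's accelerated method with minibatches (see Lan, 2012) to this potential.

> **Algorithm 1**
>
> $\mathbf x_0=\mathbf v_0=\mathbf 0$ and $T=\lceil(2/q)\ln(4/\theta)\rceil$
>
> **for** $t=0,\dots,T-1$ **do**
>
> 1. $\mathbf y_t\leftarrow(\mathbf x_t+q\mathbf v_t)/(1+q)$
> 2. $\mathbf z_t\leftarrow$ the average of $\lceil1/q\rceil$ independent samples of $\mathbf z(\mathbf y_t,\boldsymbol\xi)$ ▷ One round
> 3. $\mathbf d_t\leftarrow\mathbf R^{-1}(\mathbf z_t-\mathbf s)+\mu\mathbf y_t$
> 4. $\mathbf x_{t+1}\leftarrow\mathbf y_t-\mathbf d_t/K$
> 5. $\mathbf v_{t+1}\leftarrow(1-q)\mathbf v_t+q\mathbf y_t-(q/\mu)\mathbf d_t$
>
> **return** $\mathbf x_T$

**Theorem 5.1.** *The guarantee of Theorem 3.3 holds for every positive definite $\mathbf R\succeq\mathbf C$.*

Theorem 3.3 is the case $\mathbf R=\mathbf D$, in which each iteration is a single exchange of messages between vertices and incident hyperedges. For connected all-or-nothing hypergraphs with $\lambda=0$, we may instead take $\mathbf R=\mathbf C+\mathbf 1\mathbf 1^\top$ and $\gamma=1/r$. This gives $\tilde O(\sqrt r/\epsilon)$ graph Laplacian solves, in place of the $O(r/\epsilon^2)$ of Ameranis et al.

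### 5.1. Sketch of Proof of Theorem 5.1

The proof rests on three properties of the smoothed potential.

**Lemma 5.2.** *The function $\tilde{\mathcal U}$ is convex and non-negative, and satisfies the following.*

1. *(Approximation) $\tilde{\mathcal U}(\mathbf x)\le(1+4\theta)\mathcal U(\mathbf x)+2\theta$ for all $\mathbf x$. If $\|\mathbf x\|_{\mathbf R}\le4/\mu$, then also $\tilde{\mathcal U}(\mathbf x)\ge\mathcal U(\mathbf x)$.*
2. *(Smoothness) $\nabla^2\tilde{\mathcal U}\preceq(4J/\eta)\,\mathbf C$.*
3. *(Self-bounded noise) $\mathbb E\|\mathbf z(\mathbf x,\boldsymbol\xi)\|_{\mathbf R^{-1}}^2\le4J\,\tilde{\mathcal U}(\mathbf x)$.*

Part 2 uses submodularity, through Lemma 2.3. It gives the smoothed problem condition number $K/\mu=\tilde O(\kappa)$, with no power of the dimension. Part 3 is a stochastic version of the self-bounding inequality of Ameranis et al. It lets us charge the sampling error to the accelerated method's own Lyapunov function.

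## 6. Conclusion and Open Problems

For submodular hypergraphs given by oracles, the worst-case number of rounds is governed by the condition number, and undirectedness does not reduce it. Three questions remain open.

**Dependence on the Number of Vertices** We do not prove an upper bound matching Theorem 3.1. Do $\tilde O(n^{1/3})$ rounds suffice for a constant-factor approximation?

**Sequential Value Queries** Our bounds do not exclude a highly adaptive algorithm that makes a nearly-linear number of individual value queries.

**Known Cut Functions** Suppose that each processor knows its cut function completely but may send only polynomially many bits. Our construction then hides nothing, and polylogarithmically many rounds may be enough.

# Supplementary Material

## A. Notation and mathematical preliminaries

We write $\mathbf y(S)=\sum_{i\in S}\mathbf y(i)$, $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$ and $t_+=\max\{t,0\}$. The restriction of $\mathbf x$ to $h$ is $\mathbf x_h$. Vectors on $h$ are extended by zero when needed.

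**Submodular functions** We use the following standard facts (Bach, 2013). The base polytope of a cut function is $B(\delta)=\{\mathbf y:\mathbf y(h)=0,\ \mathbf y(S)\le\delta(S)\text{ for all }S\}$, and

$$\bar\delta(\mathbf x)=\max_{\mathbf y\in B(\delta)}\langle\mathbf y,\mathbf x\rangle=\int_{\mathbb R}\delta(\{\mathbf x>t\})\,dt.\tag{2}$$

The maximizers form $\partial\bar\delta(\mathbf x)$. One of them is the greedy vector: sort $h$ by decreasing $\mathbf x$, break ties by index, and give each element its marginal value with respect to its predecessors. The Lovász extension of $\mathrm{cut}_h$ is $\max_h\mathbf x-\min_h\mathbf x$.

**Homogeneous functions** If $W$ is convex and 2-positively homogeneous, Euler's identity gives $\langle\mathbf z,\mathbf x\rangle=2W(\mathbf x)$ for all $\mathbf z\in\partial W(\mathbf x)$. Hence, if $\mathbf s\in\partial W(\mathbf x)$, then $\mathbf x$ minimizes $W-\langle\mathbf s,\cdot\rangle$, and the minimum is $-W(\mathbf x)$.

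**Concentration** Let $Y$ be the sum of $k$ draws without replacement from a $\pm1$ population of mean zero. Then $\mathbb Ee^{tY}\le e^{kt^2/2}$ for all real $t$ (Hoeffding, 1963).

## B. Deferred proofs

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.2.* We have $\mathbf y(i)\le\delta_h(\{i\})$ and $-\mathbf y(i)=\mathbf y(h\setminus\{i\})\le\delta_h(h\setminus\{i\})$. Since $\mathbf y(h)=0$, we also have $\|\mathbf y\|_1=2\mathbf y(\{\mathbf y>0\})\le2M_h$. Thus $\|\mathbf y\|_2^2\le2m_hM_h\le2$. By (2), $\bar\delta_h(\mathbf x)^2\le2\|\mathbf x_h-c\mathbf 1_h\|_2^2$ for every $c$. Now sum over $h$. □

*Proof of Lemma 2.3.* Let $F(\mathbf x)=\mathbb E\,\bar\delta_h(\mathbf x+\sigma\boldsymbol\xi)$. It is the convolution of a Lipschitz function with a smooth density whose derivatives decay exponentially, so it is smooth.

By (2) and submodularity, $\bar\delta_h(\mathbf x\vee\mathbf x')+\bar\delta_h(\mathbf x\wedge\mathbf x')\le\bar\delta_h(\mathbf x)+\bar\delta_h(\mathbf x')$. Averaging over translations preserves this inequality, so $\partial_i\partial_jF\le0$ for $i\ne j$. The function $F$ is invariant under adding multiples of $\mathbf 1$, so the rows of its Hessian sum to zero. The Hessian is therefore a graph Laplacian.

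The logistic density $p$ satisfies $|p'|\le p$. Differentiating the density in $\partial_iF(\mathbf x)=\mathbb E\,\mathbf g_h(\mathbf x+\sigma\boldsymbol\xi)(i)$ gives

$$\partial_i^2F(\mathbf x)=-\frac1\sigma\,\mathbb E\Big[\mathbf g_h(\mathbf x+\sigma\boldsymbol\xi)(i)\,\frac{p'(\xi_i)}{p(\xi_i)}\Big]\le\frac{m_h}\sigma.$$

Finally, a graph Laplacian is at most twice its diagonal. □

### B.2. Deferred proofs from Section 3

These proofs use Lemmas 4.1–4.3, which are proved in Section B.3. Theorem 3.3 is a special case of Theorem 5.1.

*Proof of Theorem 3.1.* Let $L=T+1$, and let $N$ be the largest even integer with $LN+2\le n$. Let $b$ be the least even integer that is at least $\sqrt{2N\ln(20QL^3)}$. If $c$ is small enough, the hypothesis $\rho\ge1$ gives $N\ge n/(2L)$ and $b=O(\sqrt{N\ln Q})$, and hence

$$\frac{N^2}{8L^2b^2}>\rho.\tag{3}$$

In particular, $b\le N$.

Contract $V_0\cap A$ to a vertex $u$ and $V_0\setminus A$ to a vertex $v$. Form one unit-weight hyperedge from the sum of the odd links, and another from the sum of the even links. Assumption 2.1 plays no role here, because a common rescaling does not affect ratios. Both cut functions are mutual informations: contraction groups random variables into tuples, and a sum over disjoint sets corresponds to independent families of variables.

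A value query to either hyperedge amounts to at most $L$ link queries, so Lemma 4.3 applies with $QL$ queries.

In the open chain, the cut $A$ has value $Lb$, and $2\mathcal U(\mathbf 1_A)\le(Lb)^2$. Thus $\mathcal R(u,v)\ge1/(Lb)^2$.

In the closed chain, Lemma 4.2 and symmetry give, for every $\mathbf x$,

$$\sum_i\bar f_i(\mathbf x)\ge|\langle\boldsymbol\chi_0,\mathbf x\rangle|=\frac N2\,|\mathbf x(u)-\mathbf x(v)|.\tag{4}$$

So the minimum cut is at least $N/2$, and Cauchy–Schwarz gives $\mathcal R(u,v)\le8/N^2$.

By (3), for either problem, no output is valid for both chains. An algorithm that succeeds with probability $2/3$ on each chain would give different outputs on them with probability at least $1/3$. This contradicts Lemma 4.3.

For the rank bound, we may assume that $r$ is large and $T\le r$. Let $N$ be the largest even integer that is at most $r/2$, choose $L$ and $b$ as before, and keep the links as separate unit-weight hyperedges. If $b\le N$, the resistance is at least $1/(Lb^2)$ in the open chain and, by (4), at most $4L/N^2$ in the closed chain. The ratio exceeds 2 unless $L\ge N/(\sqrt8\,b)=\Omega(\sqrt{r/\log Q})$. If $b>N$, this last inequality is trivial. □

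The next two proofs share a construction. To *add poles* to a hypergraph on $n_0$ vertices, create two new vertices $o^+,o^-$. For each old vertex $i$, add the all-or-nothing hyperedge $\{i,o^+,o^-\}$ with weight $a=4\gamma\le1$. Each pole then has degree $an_0$.

**Lemma B.1.** *If all degrees are at most 2 before poles are added, then $\lambda_G\ge\gamma$ afterwards.*

*Proof.* Let $\ell_i$ be the range of $\mathbf x$ on $\{i,o^+,o^-\}$. Then $\mathcal U(\mathbf x)\ge\frac a2\sum_i\ell_i^2$. If $\mathbf x\perp\mathbf D\mathbf 1$, then

$$\|\mathbf x\|_{\mathbf D}^2\le\|\mathbf x-\mathbf x(o^-)\mathbf 1\|_{\mathbf D}^2\le(3+a)\sum_i\ell_i^2\le4\sum_i\ell_i^2.$$

Hence $\lambda_G\ge a/4$. □

In both proofs we write $W=\mathcal U+\frac\lambda2\|\cdot\|_{\mathbf D}^2$. We also use the following observation, valid for any $W_0>0$ because $(1-\epsilon)(1+3\epsilon)>1$:

$$\text{if }\mathrm{OPT}\le-(1+3\epsilon)W_0,\text{ then every $\epsilon$-approximate }\mathbf x\text{ has }\mathcal F(\mathbf x)<-W_0.\tag{5}$$

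*Proof of Theorem 3.2.* Let $L=\lfloor\sqrt\kappa/320\rfloor$. We may assume $L\ge2$. Choose even integers $N=O(L^2\log(QL))$ and $b$ with

$$\sqrt{2N\ln\big(20(Q+2NL)L^2\big)}\le b\le\frac N{80L}.$$

*The hypergraph.* For each link $i$, create $N$ disjoint pairs of new vertices, and let $k_i(S)$ count the pairs that $S$ separates. Form a unit-weight hyperedge on the link and its pairs, with cut function

$$\delta_i=\frac{f_i+k_i}{\sqrt{2N}}.$$

It has $m_h\le1/\sqrt{2N}$ and $M_h\le\sqrt{2N}$, so Assumption 2.1 holds. There are now $n_0=(3L+1)N\le4LN$ vertices, each of degree at most 2. Add poles, so that $\lambda_G\ge\gamma$.

*The demand.* Let $P=1/\sqrt a\ge1$. Let $\boldsymbol\pi_i$ be $+1$ on one vertex and $-1$ on the other vertex of each pair of link $i$. Define

$$\mathbf x^0=\frac12\sum_i\boldsymbol\pi_i+P(\mathbf e_{o^+}-\mathbf e_{o^-}),$$

$$\mathbf s=\frac12\boldsymbol\chi_0+\frac12\sum_i\boldsymbol\pi_i+2aPn_0(\mathbf e_{o^+}-\mathbf e_{o^-})+\lambda\mathbf D\mathbf x^0.$$

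The vector $\mathbf s$ sums to zero and does not depend on the hidden signs. Since $\mathbf x^0$ vanishes on the layers, $W_0=W(\mathbf x^0)$ is the same for both chains. It satisfies

$$W_0\le\frac{LN}4+2n_0+\frac\lambda2(LN+2n_0)\le13LN.$$

*The closed chain.* We have $\bar\delta_i(\mathbf x^0)=\sqrt{N/2}$. So the subdifferential of $\frac12\bar\delta_i^2$ at $\mathbf x^0$ is $\frac12(B(f_i)+\boldsymbol\pi_i)$. Each pole hyperedge contributes the gradient $2aP(\mathbf e_{o^+}-\mathbf e_{o^-})$. Choosing the vectors $\mathbf y_i$ of Lemma 4.2 shows that $\mathbf s\in\partial W(\mathbf x^0)$. Hence $\mathrm{OPT}=\mathcal F(\mathbf x^0)=-W_0$.

*The open chain.* Again $\mathcal F(\mathbf x^0)=-W_0$. Let $t=160\epsilon L$. The choice of $L$ gives

$$t\le\frac1{2\sqrt\gamma}=P,\qquad t\le80L,\qquad3\lambda Lt\le\frac18.$$

Move from $\mathbf x^0$ to $\mathbf x^0+t\boldsymbol\chi$. The pole hyperedges are unaffected because $t\le P$, and each $\bar f_i$ becomes $2tb$. There are at most $2LN$ layer vertices, each of degree at most 3. Therefore

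$$\begin{aligned}\mathcal F(\mathbf x^0+t\boldsymbol\chi)+W_0&\le L\Big(tb+\frac{t^2b^2}N\Big)+3\lambda LNt^2-\frac{tN}2\\&\le tN\Big(\frac1{40}+\frac18-\frac12\Big)\le-40\epsilon LN\le-3\epsilon W_0.\end{aligned}$$

*Conclusion.* By (5), an $\epsilon$-approximate solution has value below $-W_0$ in the open chain. No vector has such a value in the closed chain. Evaluating $\mathcal F$ at the output takes one more round and $2NL$ more link queries. An algorithm with at most $L-2$ rounds would thus distinguish the chains with probability at least $2/3$, contradicting Lemma 4.3. So at least $L-1\ge\sqrt\kappa/320-2$ rounds are needed. □

*Proof of Theorem 3.4.* We adapt the maximum-coordinate construction of Nemirovski and Yudin (1983). Let $k$ be the largest integer with $n_0=2k+4\le\kappa/14400$. Split a set $X$ of $2k$ vertices uniformly at random into halves $A$ and $A'$. Take one unit-weight hyperedge $h=X\cup\{u,v,p,p'\}$ with

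$$\delta_h=\tfrac12\big(\mathrm{cut}_{A\cup\{u\}}+\mathrm{cut}_{A'\cup\{v\}}+\mathrm{cut}_{\{p,p'\}}\big),$$

and add poles. Assumption 2.1 holds, and $\lambda_G\ge\gamma$.

Put $P=1/\sqrt{an_0}$ and $\mathbf x^0=\mathbf e_p-\mathbf e_{p'}+P(\mathbf e_{o^+}-\mathbf e_{o^-})$. Then $\bar\delta_h(\mathbf x^0)=1$, the pole hyperedges have total energy at most 6, and $\|\mathbf x^0\|_{\mathbf D}^2\le6$. So $W_0=W(\mathbf x^0)\le10$.

Fix a subgradient $\mathbf z^0$ of the energy of the pole hyperedges at $\mathbf x^0$. It is supported on $\{p,p',o^+,o^-\}$. Let

$$\mathbf s=\tfrac12(\mathbf e_u-\mathbf e_v+\mathbf e_p-\mathbf e_{p'})+\mathbf z^0+\lambda\mathbf D\mathbf x^0.$$

This vector sums to zero and does not depend on $A$. For all $i\in A$ and $j\in A'$, we have $\mathbf s+\frac12(\mathbf e_j-\mathbf e_i)\in\partial W(\mathbf x^0)$. Euler's identity gives $\mathcal F(\mathbf x^0)=-W_0$, and convexity gives

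$$\mathcal F(\mathbf x)\ge-W_0+\tfrac12\big(\mathbf x(j)-\mathbf x(i)\big)\quad\text{for all }\mathbf x.\tag{6}$$

Let $t=60\epsilon$. The choice of $n_0$ gives $t\le P$ and $\lambda n_0t\le1/2$. Starting from $\mathbf x^0$, add $t$ on $A\cup\{u\}$ and subtract $t$ on $A'\cup\{v\}$. This leaves $\mathcal U$ unchanged, and it changes $\mathcal F$ by at most $\lambda n_0t^2-t\le-3\epsilon W_0$.

By (5) and (6), every $\epsilon$-approximate solution is strictly larger on all of $A$ than on all of $A'$. It therefore determines $A$.

Only the answers from $h$ depend on $A$. Each is half a sum of three vectors of the form $\mathbf e_i-\mathbf e_j$, so it takes at most $n_0^6$ values. Once its coins are fixed, an algorithm with $T$ calls to $h$ has at most $n_0^{6T}$ possible outputs. Success with probability $2/3$ requires $n_0^{6T}\ge\frac23\binom{2k}k$, so $T=\Omega(\kappa/\log\kappa)$. □

### B.3. Deferred proofs from Section 4

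*Proof of Lemma 4.1.* Taking $b=N$ gives $f^{\boldsymbol\chi}=f^0$, so it suffices to treat $f^{\boldsymbol\chi}$. Let $t=(N+b)/2$. Put a uniform matroid of rank $t$ on each sign class, take the direct sum, and truncate it to rank $N$. A set $S$ with $k$ and $k'$ elements in the two classes has rank

$$\mathrm{rk}(S)=\min\{N,\ \min(k,t)+\min(k',t)\}.$$

Uniform matroids are representable over all sufficiently large finite fields, and direct sums and truncations preserve this property (Oxley, 2011). Let $X$ be a uniformly random vector in the row space of a representing matrix. Measured in field symbols, $X_S$ has entropy $\mathrm{rk}(S)$. Hence

$$I(X_S;X_{h\setminus S})=\mathrm{rk}(S)+\mathrm{rk}(h\setminus S)-N.$$

By symmetry, we may assume $k+k'\le N$ and $k\ge k'$. Then $\mathrm{rk}(S)=k+k'-(k-t)_+$ and $\mathrm{rk}(h\setminus S)=N-(k-t)_+$. The mutual information is therefore

$$k+k'-2(k-t)_+=\min\{k+k',\ N+b-(k-k')\}=f^{\boldsymbol\chi}(S).\qquad\square$$

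*Proof of Lemma 4.2.* The first claim is immediate from the definition. For the second, take $\mathbf y_i=\boldsymbol\chi_{i-1}-\boldsymbol\chi_i$ for $i<L$, and $\mathbf y_L=\boldsymbol\chi_{L-1}$. The sum telescopes to $\boldsymbol\chi_0$.

Each $\mathbf y_i$ sums to zero and has entries in $[-1,1]$, so $\mathbf y_i(S)\le f^0(S)$. This settles $i=L$.

For $i<L$, let $\alpha=\boldsymbol\chi_{i-1}(S)$ and $\beta=\boldsymbol\chi_i(S)$. Both have absolute value at most $N/2$. Thus

$$|\alpha-\beta|+|\alpha+\beta|=2\max\{|\alpha|,|\beta|\}\le N,$$

and $\mathbf y_i(S)=\alpha-\beta\le N+b-|\alpha+\beta|$. Hence $\mathbf y_i\in B(f_i)$. □

*Proof of Lemma 4.3.* Fix the coins. Regard the algorithm as a strategy, extended arbitrarily to inconsistent answers, and stop each processor after $Q$ link queries in any round.

Define a *reference run* as follows. In round $t$, queries to links $i\le t$ are answered as in the open chain, and queries to links $i>t$ are answered by $f^0$. Since $t\le L-1$, answers of the first kind are correct for both chains.

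Fix $i>t$, and consider the queries to link $i$ in round $t$ of the reference run. Answers from earlier rounds depend only on $\boldsymbol\chi_0,\dots,\boldsymbol\chi_{t-1}$, and $t-1\le i-2$. The processor holding link $i$ does not hold link $i-1$. So in round $t$ it sees only answers from links $j\le i-2$ and values of $f^0$. Its queries are therefore determined by $\boldsymbol\chi_0,\dots,\boldsymbol\chi_{i-2}$, and are independent of $\boldsymbol\chi_{i-1}$ and $\boldsymbol\chi_i$.

For a fixed set $S$, the variables $\boldsymbol\chi_{i-1}(S)$ and $\boldsymbol\chi_i(S)$ are independent. After complementing $S$ within a layer if necessary, each is, up to sign, a sum of at most $N/2$ draws without replacement. Hence

$$\Pr\big[\,|\boldsymbol\chi_{i-1}(S)+\boldsymbol\chi_i(S)|>b\,\big]\le2e^{-b^2/(2N)}\le\frac1{10QL^2}.$$

Outside this event, $f^0(S)$ is the correct answer in both chains. There are at most $L^2$ pairs $(t,i)$, each with at most $Q$ queries. So with probability at least $9/10$, every answer in the reference run is correct for both chains. In that case, by induction on the queries, both real runs coincide with the reference run. □

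### B.4. Deferred proofs from Section 5

*Proof of Lemma 5.2.* We drop the index $h$ where possible. Each $\psi_j$ is convex, non-negative and non-decreasing. Its derivative is 1-Lipschitz, and

$$0\le\psi_j'\le\tau_j,\qquad(\psi_j')^2\le2\psi_j,\qquad\sum_j\psi_j(t)=\frac{t^2}2\ \text{ for }0\le t\le\tau_J.$$

Thus $\psi_j\circ\bar\delta_h$ is convex, non-negative and Lipschitz. It follows that $\tilde{\mathcal U}$ is convex, non-negative and smooth, with gradient $\mathbb E\,\mathbf z(\mathbf x,\boldsymbol\xi)$.

*Part 1.* If $\|\mathbf x\|_{\mathbf R}\le4/\mu$, Lemma 2.2 gives $w_h\bar\delta_h(\mathbf x)^2\le32/\mu^2$, so $\bar\delta_h(\mathbf x)\le\tau_J$. Since $\mathbb E\boldsymbol\xi=\mathbf 0$, Jensen's inequality then gives $\tilde{\mathcal U}(\mathbf x)\ge\mathcal U(\mathbf x)$.

For the upper bound, let $t=\bar\delta_h(\mathbf x)$ and $Z=\max_h\boldsymbol\xi-\min_h\boldsymbol\xi$. By (2), $\bar\delta_h(\boldsymbol\xi)\le M_hZ$. Subadditivity gives

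$$\bar\delta_h(\mathbf x+\sigma_j\boldsymbol\xi)\le t+\theta\tau_j+\tau_j(\eta Z-\theta)_+.$$

For $\tau$ in the $j$-th band we have $\tau_j\le2\tau+\tau_1$. Hence

$$\sum_j\psi_j(t+\theta\tau_j)\le\int_0^\infty\big(t+\theta\tau_1-(1-2\theta)\tau\big)_+d\tau=\frac{(t+\theta\tau_1)^2}{2(1-2\theta)}\le(1+4\theta)\frac{t^2}2+\theta\tau_1^2.$$

The last step uses $(t+\theta\tau_1)^2\le(1+\theta)(t^2+\theta\tau_1^2)$ and $\theta\le1/8$.

The logistic tail bound gives $\Pr[Z>z]\le2re^{-z/2}$, so

$$\mathbb E(\eta Z-\theta)_+\le4r\eta\,e^{-\theta/(2\eta)}=\eta\,4^{-J}.$$

Since $\psi_j$ is $\tau_j$-Lipschitz and $\sum_j\tau_j^2\le4^J\tau_1^2$, the terms involving $Z$ add at most $\theta\tau_1^2$ in expectation. Summing over $h$ and using $\sum_hw_h\tau_{h,1}^2=1$ proves Part 1.

*Part 2.* Fix $h$ and $j$, and a direction $\mathbf u\in\mathbb R^h$ with mean zero. Let $\mathbf x'=\mathbf x+\sigma_j\boldsymbol\xi$, $t=\bar\delta_h(\mathbf x')$ and $d_\pm=\bar\delta_h(\mathbf x'\pm\mathbf u)-t$. Convexity gives $d_++d_-\ge0$, and Lemma 2.2 gives $d_\pm^2\le2\|\mathbf u\|_2^2$. Therefore

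$$\psi_j(t+d_+)+\psi_j(t+d_-)-2\psi_j(t)\le\tau_j(d_++d_-)+2\|\mathbf u\|_2^2.$$

By Lemma 2.3, $\mathbb E(d_++d_-)\le(2m_h/\sigma_j)\|\mathbf u\|_2^2$. So the expectation of the right side is at most

$$\Big(\frac{2m_hM_h}\eta+2\Big)\|\mathbf u\|_2^2\le\frac4\eta\|\mathbf u\|_2^2.$$

Letting $\mathbf u\to\mathbf 0$ bounds the Hessian of this term on mean-zero directions. The term is constant along $\mathbf 1_h$. Summing over $h$ and $j$ proves Part 2.

*Part 3.* Write $\mathbf z=\sum_hw_h\mathbf z_h$, where $\mathbf z_h$ is supported on $h$ and sums to zero. By Lemma 2.2,

$$\|\mathbf z_h\|_2^2\le2\Big(\sum_j\psi_j'\Big)^2\le4J\sum_j\psi_j,$$

where the $j$-th terms are evaluated at $\bar\delta_h(\mathbf x+\sigma_j\boldsymbol\xi)$. Cauchy–Schwarz gives $\langle\mathbf z,\mathbf u\rangle^2\le\|\mathbf u\|_{\mathbf C}^2\sum_hw_h\|\mathbf z_h\|_2^2$ for all $\mathbf u$. Since $\mathbf C\preceq\mathbf R$, we get $\|\mathbf z\|_{\mathbf R^{-1}}^2\le\sum_hw_h\|\mathbf z_h\|_2^2$. Taking expectations proves Part 3. □

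*Proof of Theorem 5.1.* In this proof, $\|\cdot\|$ denotes $\|\cdot\|_{\mathbf R}$.

*Reductions.* As in Ameranis et al., write $\mathbf x=\mathbf x'+c\mathbf 1$ with $\mathbf x'\perp\mathbf R\mathbf 1$. The objective separates into two parts. The first is a scalar quadratic in $c$, which we minimize exactly. The second is Problem 1 for $\mathbf x'$, with demand $\mathbf s-\langle\mathbf s,\mathbf 1\rangle\mathbf R\mathbf 1/\|\mathbf 1\|^2$. Both minima are non-positive, so a relative error bound for the second part implies the same bound for the sum.

The new demand sums to zero, so projecting a solution $\mathbf R$-orthogonally away from $\mathbf 1$ cannot increase its value. We may thus assume $\langle\mathbf s,\mathbf 1\rangle=0$. The case $\mathbf s=\mathbf 0$ is trivial, and otherwise we scale so that $\|\mathbf s\|_{\mathbf R^{-1}}=1$.

Now let $W=\mathcal U+\frac\mu2\|\cdot\|^2$ and $\omega=-\min(W-\langle\mathbf s,\cdot\rangle)$. The function $\mathcal F$ has a minimizer $\mathbf x^\circ\perp\mathbf R\mathbf 1$, and $\frac\gamma2\|\mathbf x^\circ\|^2\le\mathcal U(\mathbf x^\circ)\le|\mathrm{OPT}|$. Hence $\omega\ge(1-\epsilon/4)|\mathrm{OPT}|$. Since $\mathcal F\le W-\langle\mathbf s,\cdot\rangle$, it suffices to find $\mathbf x$ with

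$$W(\mathbf x)-\langle\mathbf s,\mathbf x\rangle\le-(1-\epsilon/2)\,\omega.\tag{7}$$

Lemma 2.2 gives $W\le\frac{2+\mu}2\|\cdot\|^2$, so $\omega\ge1/7$.

*The smoothed objective.* Let $\tilde W=\tilde{\mathcal U}+\frac\mu2\|\cdot\|^2$ and $\Phi=\tilde W-\langle\mathbf s,\cdot\rangle$. By Lemma 5.2, $\Phi$ is $\mu$-strongly convex and $K$-smooth. Let $\mathbf x^*$ be its minimizer and $\Phi^*$ its minimum.

Any $\mathbf x$ with $\Phi(\mathbf x)\le0$ has $\|\mathbf x\|\le2/\mu$. For such $\mathbf x$, Part 1 of Lemma 5.2 gives

$$W(\mathbf x)-\langle\mathbf s,\mathbf x\rangle\le\Phi(\mathbf x).\tag{8}$$

The minimizer of $W-\langle\mathbf s,\cdot\rangle$ has $\mathcal U\le\omega$. Evaluating $\Phi$ there, and then applying (8) to $\mathbf x^*$, gives

$$-\omega\le\Phi^*\le-\omega+4\theta\omega+2\theta\le-(1-18\theta)\,\omega<0.\tag{9}$$

We claim that $\tilde W(\mathbf x)-2\langle\mathbf s,\mathbf x\rangle\ge-4\omega$ for all $\mathbf x$. If $\|\mathbf x\|\le4/\mu$, this follows from $\tilde W\ge W$ and homogeneity. Otherwise, the left side is positive. The claim rearranges to $\tilde W\le2\Phi+4\omega$. Together with Part 3 of Lemma 5.2 and $\Phi^*<0$, this yields

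$$\mathbb E\|\mathbf z(\mathbf x,\boldsymbol\xi)\|_{\mathbf R^{-1}}^2\le8J\big(\Phi(\mathbf x)-\Phi^*\big)+16J\omega.\tag{10}$$

*One iteration.* Define

$$\mathcal E_t=\Phi(\mathbf x_t)-\Phi^*+\frac\mu2\|\mathbf v_t-\mathbf x^*\|^2.$$

Condition on the past, and drop the index $t$. Let $\bar{\mathbf d}=\mathbb E\,\mathbf d=\mathbf R^{-1}\nabla\Phi(\mathbf y)$, $\nu=\mathbb E\|\mathbf d-\bar{\mathbf d}\|^2$ and $\mathbf p=(1-q)\mathbf v+q\mathbf y$. Smoothness and the identity $q^2/\mu=1/K$ give

$$\mathbb E\,\Phi(\mathbf x_{t+1})\le\Phi(\mathbf y)+\frac{\nu-\|\bar{\mathbf d}\|^2}{2K},$$

$$\frac\mu2\,\mathbb E\|\mathbf v_{t+1}-\mathbf x^*\|^2=\frac\mu2\|\mathbf p-\mathbf x^*\|^2-q\langle\nabla\Phi(\mathbf y),\mathbf p-\mathbf x^*\rangle+\frac{\nu+\|\bar{\mathbf d}\|^2}{2K}.$$

Convexity of the squared norm gives $\|\mathbf p-\mathbf x^*\|^2\le(1-q)\|\mathbf v-\mathbf x^*\|^2+q\|\mathbf y-\mathbf x^*\|^2$. Since $q(\mathbf v-\mathbf y)=\mathbf y-\mathbf x$, we also have

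$$q(\mathbf p-\mathbf x^*)=(1-q)(\mathbf y-\mathbf x)+q(\mathbf y-\mathbf x^*).$$

Strong convexity therefore gives

$$-q\langle\nabla\Phi(\mathbf y),\mathbf p-\mathbf x^*\rangle\le(1-q)\Phi(\mathbf x)+q\Phi^*-\Phi(\mathbf y)-\frac{q\mu}2\|\mathbf y-\mathbf x^*\|^2.$$

Combining these bounds, we obtain

$$\mathbb E\,\mathcal E_{t+1}\le(1-q)\mathcal E_t+\nu/K.\tag{11}$$

*Absorbing the noise.* Smoothness implies $\|\nabla\Phi(\mathbf x)\|_{\mathbf R^{-1}}^2\le2K(\Phi(\mathbf x)-\Phi^*)$, and hence

$$\Phi(\mathbf y)-\Phi^*\le2\big(\Phi(\mathbf x)-\Phi^*\big)+K\|\mathbf y-\mathbf x\|^2.$$

Moreover, by strong convexity,

$$K\|\mathbf y-\mathbf x\|^2\le\mu\|\mathbf v-\mathbf x\|^2\le2\mu\|\mathbf v-\mathbf x^*\|^2+2\mu\|\mathbf x-\mathbf x^*\|^2\le4\mathcal E_t.$$

So $\Phi(\mathbf y)-\Phi^*\le6\mathcal E_t$. The batch has at least $1/q$ samples, and $16J/K\le\theta$. By (10), $\nu/K\le q\theta(3\mathcal E_t+\omega)$. Substituting into (11) gives

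$$\mathbb E\,\mathcal E_{t+1}\le(1-q/2)\,\mathcal E_t+q\theta\omega.$$

*Conclusion.* We have $\Phi(\mathbf 0)\le2\theta\le\omega$, so $\mathcal E_0\le2(\Phi(\mathbf 0)-\Phi^*)\le4\omega$. The choice of $T$ gives

$$\mathbb E\,\mathcal E_T\le4\omega e^{-qT/2}+2\theta\omega\le3\theta\omega.$$

By Markov's inequality and (9), with probability at least $9/10$ we have $\Phi(\mathbf x_T)\le-(1-48\theta)\omega$. By (8), this implies (7).

Finally, $J=O(\Lambda)$, $K=O(\Lambda^2/\epsilon)$ and $\mu\ge(\lambda+\epsilon\gamma)/4$, so $1/q=O(\sqrt\kappa\,\Lambda)$. There are $T=O(\sqrt\kappa\,\Lambda^2)$ rounds. Each makes $J\lceil1/q\rceil$ subgradient calls per hyperedge, all at points fixed at the start of the round. The total is $O(\kappa\Lambda^4)$ calls per hyperedge. □
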